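\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sx}{\mathsf{x}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Degenerate parabolic equations with a transversal drift]{Null controllability of degenerate parabolic equations with a drift transversal to the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35K65, 93B05, 93B07}
\keywords{degenerate parabolic equations, first order terms, null controllability, Carleman estimates}

\begin{abstract}
We consider semilinear parabolic equations in smooth bounded domains of $\R^n$, $n\ge2$. The diffusion matrix $A$ behaves like $d^\alpha$, $\alpha>1$, in the normal direction and like $d^\gamma$, $\gamma\ge0$, in the tangential ones, $d$ being the distance to the boundary. The drift is of class $C^2$ and nowhere tangent to the boundary, and the nonlinearity is globally Lipschitz in $(y,A^{1/2}\nabla y)$. We prove that all the equations of this class are null controllable, in every time and from every open set, if and only if $0<\alpha-\gamma<4$. For $\gamma=0$ the critical exponent, which is $2$ without drift, thus becomes $4$. The upper bound is caused by shear: it can be dropped when, near the boundary, the normal component of the drift depends only on $d$ and on time.
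\end{abstract}
\maketitle

\section{Introduction and main results}

This paper is about the effect of a first order term on the null controllability of a degenerate parabolic equation, when that term is stronger than the diffusion near the boundary. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary. Take $T>0$ and a non-empty open set $\omega\Subset\Omega$, and put $Q=\Omega\times(0,T)$. Let $d\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to $\dist(\cdot,\partial\Omega)$ near $\partial\Omega$, where $\nu=\nabla d$ is the inward normal. Our system is
\begin{equation}\label{e1}
\left\{\begin{array}{ll}
y_t-\dv(A(x)\nabla y)+b(x,t)\cdot\nabla y+f(x,t,y,A^{1/2}\nabla y)=h1_\omega&\text{in }Q,\\
y=0&\text{on }\Gamma_{\rm in}\times(0,T),\\
y(\cdot,0)=y_0&\text{in }\Omega,
\end{array}\right.
\end{equation}
with datum $y_0\in L^2(\Omega)$ and control $h\in L^2(\omega\times(0,T))$. All the data are real.

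\medskip
\noindent\textbf{Assumptions A.} \emph{Let $\alpha>1$ and $\gamma\ge0$.}
\begin{enumerate}
\item[(A1)] The matrix $A\in C^\infty(\Omega)$ is symmetric and positive definite, and near $\partial\Omega$
\[A=d^\alpha\,\nu\otimes\nu+d^\gamma A_\top .\]
Here $A_\top$ is smooth up to the boundary, $A_\top\nu=0$, and $A_\top$ is uniformly positive definite on $\nu^\perp$.
\item[(A2)] $b\in C^2(\overline Q;\R^n)$ and $b\cdot\nu\neq0$ at every point of $\partial\Omega\times[0,T]$.
\item[(A3)] $f$ is measurable, $f(x,t,0,0)=0$, and $f(x,t,\cdot,\cdot)$ is Lipschitz on $\R^{1+n}$ with a constant $K$ independent of $(x,t)$.
\end{enumerate}

The inflow boundary $\Gamma_{\rm in}=\{b\cdot\nu>0\}$ is a union of components of $\partial\Omega$, possibly empty. As in Fichera's theory \cite{OR}, nothing is prescribed on the other components. A \emph{solution} of \eqref{e1} is a weakly continuous map $y:[0,T]\to L^2(\Omega)$, with $y(0)=y_0$ and $A^{1/2}\nabla y\in L^2(Q)$, that satisfies the equation in $\mathcal D'(Q)$ and the boundary condition in the form
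\begin{equation}\label{bc}
\lim_{\delta\to0}\frac1\delta\int_0^T\!\!\int_{\{\dist(x,\Gamma_{\rm in})<\delta\}}y^2\,dx\,dt=0 .
\end{equation}
There is exactly one (Theorem \ref{twp}). We call \eqref{e1} \emph{null controllable in time $T$} if for each $y_0$ some $h$ gives $y(T)=0$.

In one dimension, $y_t-(x^\alpha y_x)_x=h1_\omega$ is null controllable from a set away from $x=0$ exactly when $\alpha<2$; see \cite{CMV1} and also \cite{ACF}. First order terms were added in \cite{CFR} and by Flores and de Teresa \cite{FT}, whose work is our starting point. They treat semilinear equations, for degeneracies of order less than $2$, when the coefficient of $y_x$ is $O(x)$. Wang and Du \cite{WD} allow a drift that does not vanish at $0$, for $\alpha<1/2$. For $\alpha\ge2$, the result of \cite{ADV} uses a control acting on a neighborhood of the degenerate point.

In higher dimension, the closest work is the memoir of Cannarsa, Martinez and Vancostenoble \cite{CMV2}. For planar domains and $\gamma=0$ they prove null controllability when $\alpha<2$ and give counterexamples when $\alpha\ge2$. For $\gamma=\alpha$ and no drift, the critical value is $\alpha=1$ \cite{LW,YGSZ}. In these works the diffusion decides the answer. Under Assumptions A the drift dominates near $\partial\Omega$, and the thresholds change.

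Our main result is the following.

\begin{theorem}\label{T1}
Let Assumptions A hold with $\gamma<\alpha$. Suppose that either
\begin{enumerate}
\item[(a)] $\alpha-\gamma<4$, or
\item[(b)] near each component of $\partial\Omega$, $b\cdot\nu$ is a function of $(d,t)$ only.
\end{enumerate}
Then \eqref{e1} is null controllable, whatever $T$ and $\omega$ are. The control can be chosen with
\[\int_0^T\!\!\int_\omega h^2\,dx\,dt\le C\int_\Omega y_0^2\,dx,\]
where $C$ is independent of $y_0$ and depends on $f$ only through $K$.
\end{theorem}

The next two theorems show that neither restriction on the exponents can be relaxed, not even to an equality.

\begin{theorem}\label{T2}
Let $\Omega$ be the unit ball and $f=0$. With $\varrho=|x|$ and $e=x/\varrho$, let
\[A=a_1(\varrho)\,e\otimes e+a_2(\varrho)(I-e\otimes e),\qquad b=b_1(\varrho)e\]
satisfy {\rm(A1)} and {\rm(A2)}. If $\gamma>\alpha$, then \eqref{e1} is not null controllable in any time. If $\gamma=\alpha$, it is not null controllable for $T$ small enough.
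\end{theorem}

\begin{theorem}\label{T3}
Let {\rm(A1)} and {\rm(A2)} hold with $\alpha-\gamma\ge4$. Suppose that $b\in C^\infty(\overline\Omega;\R^n)$ is independent of $t$ and that $b\cdot\nu$ is not constant on some component of $\partial\Omega$. There is $T_0>0$, with $T_0=\infty$ if $\alpha-\gamma>4$, such that the following holds for every $T<T_0$. There exist real $g\in C^\infty(\overline Q)$ and $G\in C^\infty(\overline Q;\R^n)$, vanishing to infinite order on $\partial\Omega\times[0,T]$, for which
\[y_t-\dv(A\nabla y)+(b+G)\cdot\nabla y+gy=h1_\omega\]
is not null controllable in time $T$ from any $\omega\Subset\Omega$. They can be taken arbitrarily small in any given $C^j$ norm.
\end{theorem}

Since $A^{-1/2}G$ is bounded, the last equation has the form \eqref{e1}. Using $b=x$ and $b=(2+x_1)x$ in the unit ball, we obtain:

\begin{corollary}
Fix $n\ge2$, $\alpha>1$ and $\gamma\ge0$. System \eqref{e1} is null controllable for all $\Omega,\omega,T$ and all $A,b,f$ satisfying Assumptions A if and only if
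\[0<\alpha-\gamma<4 .\]
\end{corollary}

\begin{remark}
The thresholds can be guessed as follows. Put $m=(\alpha-\gamma)/2$. The drift empties the layer $\{d\sim\eps\}$ at the rate $\eps^{-\alpha}$. Tangential frequencies up to $\eps^{m-\alpha}$ decay no faster, and they reach $\omega$ attenuated by $\exp(-c\eps^{m-\alpha})$. When $m>1$, variations of $b\cdot\nu$ along the boundary permit another attenuation, $\exp(-c\eps^{2-m-\alpha})$. The decay compensates for both precisely when $0<m<2$.
\end{remark}

\begin{remark}
We do not treat $\alpha\le1$, nor drifts that are tangent to $\partial\Omega$ somewhere. Theorem \ref{T3} does not decide whether the equation with $g=0$ and $G=0$ is null controllable.
\end{remark}

Several ideas are borrowed. Combining a Carleman inequality with the decay produced by transport comes from the vanishing viscosity problem \cite{CG,GL}. We do this at each scale $\eps$ and sum over the scales as in the Lebeau--Robbiano method \cite{LR,Mi}. As in \cite{IY,FT}, the gradient in the nonlinearity calls for a Carleman inequality with a source in divergence form. Theorem \ref{T2} follows the pattern of \cite{BCG}. Theorem \ref{T3} is in the spirit of \cite{AB,Me,DZZ}, where the perturbations are complex or matrix valued. To obtain a real scalar equation we take a random sum of H\"ormander's approximate solutions \cite{Ho} and use a transversality argument of the kind found in \cite{NS}.

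Section 2 contains the linear problem and the Carleman inequality. Theorem \ref{T1} is proved in Section 3, and Theorems \ref{T2} and \ref{T3} in Section 4.

\section{Linear problem}

We write $|\xi|_A^2=A\xi\cdot\xi$, $L=\dv(A\nabla\,\cdot)$, and $\|\cdot\|$ for the norm of $L^2(\Omega)$. For small $\eta>0$ let $\Omega_\eta=\{d>\eta\}$. The \emph{truncated problem} is \eqref{e1} posed in $\Omega_\eta\times(0,T)$, with zero Dirichlet data on all of $\partial\Omega_\eta$. It is uniformly parabolic, and we extend its solutions by zero. The positive constants $c,C$ never depend on $\eta$, nor on the parameter $\eps$ used later.

\begin{theorem}\label{twp}
Let Assumptions A hold and replace $h1_\omega$ by $F\in L^2(Q)$. Then \eqref{e1} has a unique solution, and
\begin{equation}\label{energy}
\sup_t\|y(t)\|+\|A^{1/2}\nabla y\|_{L^2(Q)}\le C\bigl(\|y_0\|+\|F\|_{L^2(Q)}\bigr).
\end{equation}
If $\eta_j\to0$ and $F_j\rightharpoonup F$ in $L^2(Q)$, the solutions $y_j$ of the truncated problems with sources $F_j$ satisfy $y_j(t)\rightharpoonup y(t)$ for every $t\in[0,T]$.
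\end{theorem}

\begin{proof}
Let $y_t-Ly+b\cdot\nabla y=\widetilde F\in L^2$ and let $\chi(x)\ge0$ be Lipschitz. If $y$ solves a truncated problem, or if $\chi$ has compact support, then
\begin{equation}\label{id}
\frac12\frac d{dt}\int\chi y^2+\int\chi|\nabla y|_A^2
=\int\chi\Bigl(\widetilde Fy+\frac{y^2}2\dv b\Bigr)+\int\Bigl(\frac{y^2}2\,b\cdot\nabla\chi-yA\nabla y\cdot\nabla\chi\Bigr).
\end{equation}
Let $\delta$ be small. At points where $\nabla\chi=\pm\nu/\delta$ and $d\le2\delta$, the last integrand is at most
\begin{equation}\label{flux}
\begin{cases}
-c\delta^{-1}y^2+C\delta^{\alpha-1}|\nabla y|_A^2&\text{if }b\cdot\nabla\chi<0,\\
\phantom{-}C\delta^{-1}y^2+C\delta^{\alpha-1}|\nabla y|_A^2&\text{in any case.}
\end{cases}
\end{equation}

The choice $\chi=1$ gives \eqref{energy} for $y_j$. Next take $\chi=(1-d/\delta)_+$ near $\Gamma_{\rm in}$ and $\chi=0$ elsewhere. The first line of \eqref{flux} yields, uniformly in $j$,
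\[\frac1\delta\int_0^T\!\!\int_{\{\dist(x,\Gamma_{\rm in})<\delta\}}y_j^2\le C\int_{\{d<\delta\}}y_0^2+C(\delta^{\alpha-1}+\delta).\]
By interior regularity, $y_j$ is bounded in $L^2_tH^2_x\cap H^1_tL^2_x$ on compact subsets of $Q$. Along a subsequence, $y_j$ and $\nabla y_j$ therefore converge a.e., and the nonlinear terms converge weakly. For $\zeta\in C_c^\infty(\Omega)$ the functions $t\mapsto\int y_j(t)\zeta$ are equicontinuous. So $y_j(t)$ converges weakly for each $t$, and the limit is a solution satisfying \eqref{energy}.

Now let $y$ be the difference of two solutions, so that $|\widetilde F|\le K(|y|+|\nabla y|_A)$. Use \eqref{id} with $\chi=\min\{1,(d/\delta-1)_+\}$. By \eqref{flux} and \eqref{bc}, the time integral of the last term has a nonpositive upper limit as $\delta\to0$. Gronwall's lemma gives $y=0$. Uniqueness also shows that the whole sequence $y_j$ converges.
\end{proof}

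Consider the truncated problem for the linear equation
\begin{equation}\label{lin}
y_t-Ly+b\cdot\nabla y+gy+G\cdot A^{1/2}\nabla y=h1_\omega,\qquad |g|,|G|\le K,
\end{equation}
with measurable $g$ and $G$. Define
\[V(x,t)=-b(x,T-t),\qquad Pv=v_t-Lv+\dv(Vv).\]
After reversing time, also in $g$ and $G$, the adjoint system reads
\begin{equation}\label{adj}
Pv=-gv+\dv(A^{1/2}Gv)\ \text{ in }\Omega_\eta\times(0,T),\qquad v=0\ \text{ on }\partial\Omega_\eta\times(0,T).
\end{equation}
The energy estimate gives
\begin{equation}\label{mono}
\|v(t_2)\|\le C\|v(t_1)\|,\qquad 0\le t_1\le t_2\le T .
\end{equation}
Theorem \ref{T1} will follow from the next observability inequality, which is proved in Section 3.

\begin{theorem}\label{tobs}
Under the hypotheses of Theorem \ref{T1} there are $C_0>0$ and numbers $e_\eta>0$, tending to $0$ with $\eta$, such that every solution of \eqref{adj} satisfies
\[\|v(T)\|^2\le C_0^2\int_0^T\!\!\int_\omega v^2\,dx\,dt+e_\eta^2\|v(0)\|^2 .\]
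They depend on $g$ and $G$ only through $K$.
\end{theorem}

\subsection{Carleman estimates outside a boundary layer}

In the rest of this section the hypotheses of Theorem \ref{T1} are in force. Let $m=\max\{1,(\alpha-\gamma)/2\}$ in case (a), and $m=1$ in case (b). Then $1\le m<2$, and we can fix $k$, $\kappa$ and $\delta>0$ with
\begin{equation}\label{par}
\max\Bigl\{0,1-\frac{\alpha-\gamma}2\Bigr\}<k<2-m,\qquad \alpha+k+m-2<\kappa<\alpha-2\delta .
\end{equation}
In particular $\alpha+2k-2>\gamma$ and $\delta<1/2$.

Fix a non-empty open set $\omega_0\Subset\omega$. We may assume that $\nabla d\ne0$ outside $\omega_0$. Indeed, as in \cite{FI}, one starts with a positive Morse function equal to the distance near $\partial\Omega$, and moves its critical points into $\omega_0$ by a compactly supported diffeomorphism. For small $\eps>0$ set
\[s=\eps^{-\kappa},\qquad \tau=\eps^\delta,\qquad \sigma=s\,d^{\alpha+k-2},\qquad q=s^2d^{\alpha+2k-2}.\]
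By \eqref{par}, uniformly on $\Omega_{\eps/2}$ as $\eps\to0$,
\begin{equation}\label{large}
\sigma d^m\to\infty,\qquad \eps^{\alpha-1}\frac q\sigma=\eps^{\alpha-1}sd^k\to\infty,\qquad \eps^\alpha q\to\infty .
\end{equation}
Since $m\ge1$ and $d$ is bounded, $\sigma d$ and $\sigma$ tend to infinity as well. Given $t_0\in[2\tau,T-2\tau]$, our weight is
\[\phi=s\psi(x)-\Theta(t),\qquad \psi=e^{\lambda d^k}-1,\qquad \Theta=\eps^{-\alpha}(t-t_0)^2,\]
where $\lambda$ is fixed in Lemma \ref{lweight}. We put $\mathcal C=\Omega_{\eps/2}\times(t_0-2\tau,t_0+2\tau)$, and write $\iint_\omega$ for the integral over $\omega\times(0,T)$.

\begin{theorem}\label{tcarl}
Let $\eps$ be small. Let $u\in L^2(0,T;H^1(\Omega))$ and $F_0,F_1\in L^2(Q)$ be supported in $\{d\ge\eps,\ |t-t_0|\le\tau\}$, and assume that $Pu=F_0+\dv(A^{1/2}F_1)$. Then, with $C$ independent of $t_0$,
\[\iint\sigma q\,e^{2\phi}u^2\le C\iint e^{2\phi}\bigl(F_0^2+q|F_1|^2\bigr)+C\iint_\omega\sigma q\,e^{2\phi}u^2 .\]
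\end{theorem}

We derive this from two lemmas. Let $\{p_1,p_2\}=\partial_\xi p_1\cdot\partial_xp_2-\partial_xp_1\cdot\partial_\xi p_2$ be the Poisson bracket. To a vector field $X$ we attach the quadratic form
\[E_X(\xi)=\{|\xi|_A^2,X\cdot\xi\}=2\bigl((A\xi\cdot\nabla)X\bigr)\cdot\xi-\bigl((X\cdot\nabla)A\bigr)\xi\cdot\xi ,\]
which can be computed in any coordinates. For any function $\zeta$,
\begin{equation}\label{rules}
E_{\zeta X}(\xi)=\zeta E_X(\xi)+2(A\xi\cdot\nabla\zeta)(X\cdot\xi),\qquad E_{A\nabla\zeta}(\nabla\zeta)=A\nabla\zeta\cdot\nabla|\nabla\zeta|_A^2 .
\end{equation}
Near $\partial\Omega$ we use the normal coordinates $r=d$, $z\in\partial\Omega$. There
\[|\xi|_A^2=r^\alpha\xi_r^2+r^\gamma H_r(\xi_z,\xi_z),\]
where $H_r$ is a metric on $T^*\partial\Omega$ that is smooth in $r$ up to $r=0$. The components of $V$ are denoted by $V^r=V\cdot\nu$ and $V^z$.

\begin{lemma}\label{lweight}
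For a sufficiently large $\lambda$ there is $\mu\in C^\infty(\Omega)$ such that, with $Y=A\nabla\psi$,
\begin{gather}
E_Y(\xi)+\mu|\xi|_A^2\ge c\,d^{\alpha+k-2}|\xi|_A^2\quad\text{in }\Omega,\label{w1}\\
E_Y(\nabla\psi)-\mu|\nabla\psi|_A^2\ge c\,d^{2\alpha+3k-4}\quad\text{in }\Omega\setminus\omega,\label{w2}\\
|\mu|+|L\psi|\le Cd^{\alpha+k-2},\quad |\nabla\mu|_A+|\nabla L\psi|_A\le Cd^{\alpha+k-2}(1+d^{\alpha/2-1}).\label{w3}
\end{gather}
Moreover,
\begin{equation}\label{strain}
|E_V(\xi)|\le Cd^{-m}|\xi|_A^2\quad\text{in }Q .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi_0=d^k$ and $Y_0=A\nabla\psi_0$. Near $\partial\Omega$ we have $Y_0=kr^{\alpha+k-1}\partial_r$, hence
\[E_{Y_0}(\xi)=kr^{\alpha+k-2}\bigl[(\alpha+2k-2)r^\alpha\xi_r^2-(\gamma+O(r))r^\gamma H_r(\xi_z,\xi_z)\bigr].\]
Choose $\gamma<\gamma'<\alpha+2k-2$ and $\mu_0=k\gamma'd^{\alpha+k-2}$. Then $(\psi_0,\mu_0)$ satisfies \eqref{w1} and \eqref{w2} in some collar $\{d<d_1\}$. Put $\zeta=\lambda e^{\lambda\psi_0}$ and $\mu=\zeta(\mu_0+\lambda|\nabla\psi_0|_A^2)$. Since $Y=\zeta Y_0$, \eqref{rules} gives
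\begin{align*}
E_Y(\xi)+\mu|\xi|_A^2&\ge\zeta\bigl[E_{Y_0}(\xi)+\mu_0|\xi|_A^2+\lambda|\nabla\psi_0|_A^2|\xi|_A^2\bigr],\\
E_Y(\nabla\psi)-\mu|\nabla\psi|_A^2&=\zeta^3\bigl[E_{Y_0}(\nabla\psi_0)-\mu_0|\nabla\psi_0|_A^2+\lambda|\nabla\psi_0|_A^4\bigr].
\end{align*}
So both inequalities persist in the collar. For large $\lambda$ they also hold on the compact set $\{d\ge d_1\}\setminus\omega_0$, where $\nabla\psi_0\neq0$. Adding to $\mu$ a nonnegative function of $C_c^\infty(\omega)$ that is large on $\omega_0$, we get \eqref{w1} everywhere.

Near $\partial\Omega$, $\mu$ is an explicit function of $r$ and $L\psi=(r^\alpha\psi')'+r^\alpha\psi'\dv\nu$. This gives \eqref{w3}. Finally, since $\alpha>\gamma$, we have $r^\alpha|\xi_r||\xi_z|\le C|\xi|_A^2$, and therefore
\[E_V(\xi)=2r^\gamma\xi_rH_r(\xi_z,\partial_zV^r)+O(r^{-1})|\xi|_A^2 .\]
The first term is $O(r^{-(\alpha-\gamma)/2})|\xi|_A^2$, and it vanishes in case (b). This proves \eqref{strain}.
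\end{proof}

For an arbitrary smooth weight $\phi$ we have
\begin{equation}\label{conj}
P_\phi:=e^\phi Pe^{-\phi}=P+2A\nabla\phi\cdot\nabla+L\phi-U=P^++P^-+\tfrac12\dv V,
\end{equation}
where
\begin{gather*}
U=|\nabla\phi|_A^2+V\cdot\nabla\phi+\phi_t,\qquad X=V+2A\nabla\phi,\\
P^+=-L-U,\qquad P^-=\partial_t+X\cdot\nabla+\tfrac12\dv X .
\end{gather*}
The drift is kept inside $P^\pm$, because it is in general too large to be absorbed afterwards.

\begin{lemma}\label{lcarl}
For small $\eps$, every $w\in L^2_tH^2_x\cap H^1_tL^2_x$ with compact support in $\mathcal C$ satisfies
\[\iint\sigma\bigl(|\nabla w|_A^2+qw^2\bigr)\le C\iint(P_\phi w)^2+C\iint_\omega\sigma q\,w^2 .\]
\end{lemma}

\begin{proof}
By density we may take $w$ smooth. Integration by parts gives
\begin{align*}
2\iint P^+w\,(P^-w+s\mu w)={}&\iint\bigl(E_X(\nabla w)+2s\mu|\nabla w|_A^2\bigr)\\
&+\iint(U_t+X\cdot\nabla U-2s\mu U)w^2\\
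&+\iint w\,A\nabla w\cdot\nabla(\dv X+2s\mu)=:I_1+I_2+I_3 .
\end{align*}
Since $E_X=E_V+2sE_Y$, it follows from \eqref{w1}, \eqref{strain} and \eqref{large} that $I_1\ge c\iint\sigma|\nabla w|_A^2$.

For $I_2$, write $U=U_0+U_1-\Theta'$ with $U_0=s^2|\nabla\psi|_A^2$ and $U_1=sV\cdot\nabla\psi$. By \eqref{rules} and \eqref{w2},
\[2sY\cdot\nabla U_0-2s\mu U_0\ge(c-C1_\omega)\sigma q .\]
The other contributions are $o(\sigma q)$. This follows from \eqref{large}, from $|s\mu|\le C\sigma$ and $|X|\le C\sigma d$, and from
\begin{gather*}
|V\cdot\nabla U_0|\le Cq/d,\qquad |X\cdot\nabla U_1|\le C\sigma d\cdot sd^{k-2}=Cq/d,\\
|U_1|+|\partial_tU_1|\le Csd^{k-1}=Cq/(\sigma d),\qquad |\Theta'|+|\Theta''|\le C\eps^{-\alpha}=o(q).
\end{gather*}
Next, $\sqrt q=sd^k\,d^{\alpha/2-1}$, so \eqref{w3} gives $|\nabla(\dv X+2s\mu)|_A=o(\sigma\sqrt q)$. Hence $|I_3|\le o(1)\iint\sigma(|\nabla w|_A^2+qw^2)$. On the other hand,
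\[I_1+I_2+I_3\le\iint(P^+w+P^-w+s\mu w)^2\le2\iint(P_\phi w)^2+C\iint\sigma^2w^2,\]
and the last term is absorbed because $\sigma=o(q)$.
\end{proof}

\subsection{Proof of Theorem \ref{tcarl}}

Let $w=e^\phi u$ and $N=\iint e^{2\phi}(F_0^2+q|F_1|^2)$. Since $|\nabla\phi|_A^2\le Cq$, we can write
\[P_\phi w=F_2+\dv(A^{1/2}e^\phi F_1),\qquad \iint F_2^2\le CN .\]
Let $w_1$ solve $(P+q)w_1=\dv(A^{1/2}e^\phi F_1)$ in $\mathcal C$, with zero initial and boundary values. We multiply this equation by $qw_1$. By \eqref{large}, $|\nabla q|_A=o(q^{3/2})$ and $|V\cdot\nabla q|\le Cq/d=o(q^2)$, so we obtain
\begin{equation}\label{aux}
\iint\bigl(q|\nabla w_1|_A^2+q^2w_1^2\bigr)\le CN .
\end{equation}
Choose $\chi=\chi(d,t)\in C_c^\infty(\mathcal C)$, with $0\le\chi\le1$ and $\chi=1$ near $\{d\ge\eps,\ |t-t_0|\le\tau\}$, such that
\[|\chi_t|+|V\cdot\nabla\chi|+|L\chi|+|\nabla\chi|_A^2\le C/\eps\le q .\]
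As $|L\phi|+|U|\le Cq$, formula \eqref{conj} shows that
\[P_\phi(\chi w_1)=\dv(A^{1/2}e^\phi F_1)+F_3,\qquad |F_3|\le C\bigl(\sqrt q\,|\nabla w_1|_A+q|w_1|\bigr).\]
Thus $w-\chi w_1$ has compact support in $\mathcal C$, and $P_\phi(w-\chi w_1)=F_2-F_3$ has squared $L^2$ norm at most $CN$. By interior regularity, Lemma \ref{lcarl} applies to $w-\chi w_1$. Since $\iint\sigma q\,w_1^2\le CN$ by \eqref{aux}, the theorem follows. \qed

\section{Null controllability of the semilinear equation}

We first join the Carleman inequality to a decay estimate in the layer, which gives Theorem \ref{tobs}. A fixed point argument then gives Theorem \ref{T1}.

\begin{proof}[Proof of Theorem \ref{tobs}]
Let $\eps\ge2\eta$ be small. Let $\chi_0(t)$ be a cut-off function equal to $1$ for $|t-t_0|\le\tau/2$ and supported in $|t-t_0|<\tau$, with $|\chi_0'|\le C/\tau$. Define
\begin{gather*}
\mathcal I=\iint_{\{d\ge3\eps\}}e^{-2\Theta}\chi_0^2v^2,\qquad \mathcal J=\iint_{\{d<3\eps\}}e^{-2\Theta}\chi_0^2v^2,\\
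\mathcal R=\iint_{\{\tau/2<|t-t_0|<\tau\}}e^{-2\Theta}v^2,\qquad \mathcal O=\iint_\omega v^2 .
\end{gather*}
For any smooth $\chi$ we have
\[P(\chi v)=\chi Pv+(\chi_t+V\cdot\nabla\chi+L\chi)v-2\dv(vA\nabla\chi).\]
Hence, if $\chi_1$ is a fixed cut-off function, $u=\chi_1(d/\eps)\chi_0v$ satisfies $Pu=F_0+\dv(A^{1/2}F_1)$, where
\begin{equation}\label{cut}
|F_0|+|F_1|\le C|u|+C\eps^{-2}\bigl(\chi_01_{\{d/\eps\in\operatorname{supp}\chi_1'\}}+1_{\{\tau/2<|t-t_0|<\tau\}}\bigr)|v| .
\end{equation}
Both sources vanish outside the support of $\chi_1(d/\eps)\chi_0$.

\medskip
\noindent\emph{Step 1. Outside the layer.} Take $\chi_1=0$ on $[0,1]$ and $\chi_1=1$ on $[2,\infty)$, and apply Theorem \ref{tcarl}. The term $C|u|$ of \eqref{cut} is absorbed because $\sigma\to\infty$. The function $\psi$ increases with $d$, and it gains at least $c\eps^k$ between $d=2\eps$ and $d=3\eps$. Since $s\eps^k$ is a negative power of $\eps$, polynomial factors can be absorbed in the exponentials, and
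\begin{equation}\label{out}
\mathcal I\le e^{-cs\eps^k}\mathcal J+e^{Cs}(\mathcal R+\mathcal O).
\end{equation}

\medskip
\noindent\emph{Step 2. Inside the layer.} Now take $\chi_1=1$ on $[0,3]$ and $\chi_1=0$ on $[4,\infty)$. On each component of $\{d\le4\eps\}$, $V\cdot\nu$ has constant sign and $|V\cdot\nu|\ge c_1>0$. We use the weight
\[\tilde\phi=-c_2\operatorname{sign}(V\cdot\nu)\,\eps^{-\alpha}d-\Theta,\qquad c_2=4^{-\alpha}c_1/2 .\]
The corresponding function $\widetilde U$ in \eqref{conj} satisfies
\[\widetilde U\le(4^\alpha c_2^2-c_1c_2+2\tau)\eps^{-\alpha}\le-c\eps^{-\alpha}\]
on the support of $u$. Multiply the equation for $w=e^{\tilde\phi}u$ by $w$. The term with $P^-$ integrates to zero, since $w$ vanishes on $\partial\Omega_\eta$ and has compact support in time. Using also $|\nabla\tilde\phi|_A^2\le C\eps^{-\alpha}$, we find
\[\iint\bigl(|\nabla w|_A^2+\eps^{-\alpha}w^2\bigr)\le C\iint e^{2\tilde\phi}(F_0^2+|F_1|^2).\]
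Again $C|u|$ is absorbed. As $|\tilde\phi+\Theta|\le C\eps^{1-\alpha}$ in the layer,
\begin{equation}\label{in}
\mathcal J\le e^{C\eps^{1-\alpha}}(\mathcal I+\mathcal R).
\end{equation}

\medskip
\noindent\emph{Step 3. One scale.} By \eqref{large}, $\eps^{1-\alpha}=o(s\eps^k)$. So \eqref{out} and \eqref{in} imply $\mathcal I+\mathcal J\le e^{Cs}(\mathcal R+\mathcal O)$. We have $\Theta\le1$ for $|t-t_0|\le\eps^{\alpha/2}$, and $\eps^{\alpha/2}\le\tau/2$. Therefore \eqref{mono} gives
\[\mathcal I+\mathcal J\ge c\eps^{\alpha/2}\|v(t_0+2\tau)\|^2,\qquad \mathcal R\le Ce^{-\eps^{2\delta-\alpha}/2}\|v(t_0-2\tau)\|^2 .\]
Since $\kappa<\alpha-2\delta$, we conclude that
\begin{equation}\label{step}
\|v(t_0+2\tau)\|\le e^{-c\eps^{2\delta-\alpha}}\|v(t_0-2\tau)\|+e^{C\eps^{-\kappa}}\mathcal O^{1/2}.
\end{equation}

\medskip
\noindent\emph{Step 4. All scales.} Let $\eps_j=2^{-j}\eps_0$, where $\eps_0$ is so small that \eqref{step} holds for $\eps\le\eps_0$ and $4\sum_j\eps_j^\delta<T$. Put $T_j=T-4\sum_{i<j}\eps_i^\delta$. Let $J$ be the last index with $\eps_J\ge2\eta$. Applying \eqref{step} with $\eps=\eps_j$ on $[T_{j+1},T_j]$ for $j=0,\dots,J$, and then \eqref{mono}, we get
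\[\|v(T)\|\le Ce^{-c\eps_J^{2\delta-\alpha}}\|v(0)\|+\Bigl(e^{C\eps_0^{-\kappa}}+\sum_{j\ge1}e^{C\eps_j^{-\kappa}-c\eps_{j-1}^{2\delta-\alpha}}\Bigr)\mathcal O^{1/2}.\]
The series converges by \eqref{par}, and $\eps_J<4\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $\eta$. For the truncated problem \eqref{lin}, the functional
\[\mathcal E(h)=C_0^{-2}\iint_\omega h^2+e_\eta^{-2}\|y(T)\|^2\]
has a unique minimizer. It satisfies $h(t)=-C_0^2v(T-t)$ on $\omega$, where $v$ solves \eqref{adj} with $v(0)=e_\eta^{-2}y(T)$. By duality and Theorem \ref{tobs}, $\mathcal E(h)=\int y_0v(T)\le\|y_0\|\,\mathcal E(h)^{1/2}$. Thus
\begin{equation}\label{cost}
\|h\|_{L^2(\omega\times(0,T))}\le C_0\|y_0\|,\qquad \|y(T)\|\le e_\eta\|y_0\| .
\end{equation}

Let $\mathcal Z=L^2(0,T;H_0^1(\Omega_\eta))$. For $u\in\mathcal Z$ put
\[\mathbf u=(u,A^{1/2}\nabla u),\qquad (g_u,G_u)=\frac{f(x,t,\mathbf u)}{\eta^2+|\mathbf u|^2}\,\mathbf u .\]
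These coefficients are bounded by $K$. Let $h_u$ be the corresponding minimizer and $y_u$ its state. The functions $(\partial_t-L)y_u$ are bounded in $L^2$ and the initial datum is fixed. By parabolic regularity in $\Omega_\eta$, the map $u\mapsto y_u$ has relatively compact range in $\mathcal Z$.

This map is also continuous. Let $u_j\to u$. Along a subsequence the coefficients converge a.e., $h_{u_j}$ converges weakly to some $h$, and $y_{u_j}$ converges in $\mathcal Z$ to the state associated with $(g_u,G_u,h)$. Comparing $h_{u_j}$ with the fixed control $h_u$ and using lower semicontinuity, we see that $h$ minimizes the limit functional. So $h=h_u$.

Schauder's theorem provides a fixed point $y_\eta$, with control $h_\eta$. Since
\[|f(x,t,\mathbf u)-(g_u,G_u)\cdot\mathbf u|\le K\eta,\]
$y_\eta$ solves the truncated semilinear problem with source $h_\eta1_\omega+O(\eta)$, and \eqref{cost} holds. Along a sequence $\eta\to0$ we have $h_\eta\rightharpoonup h$, with $\|h\|_{L^2}\le C_0\|y_0\|$. By Theorem \ref{twp}, the solution of \eqref{e1} with this control satisfies $y(T)=0$.
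\end{proof}

\section{Lack of null controllability}

The equations of this section are linear. If such an equation is null controllable, the closed graph theorem and \eqref{energy} give null controls with
\begin{equation}\label{bounded}
\|h\|_{L^2(\omega\times(0,T))}+\|y\|_{L^2(Q)}\le C\|y_0\| .
\end{equation}
We shall contradict this bound.

\subsection{Proof of Theorem \ref{T2}}

Let $S_\ell=\re\bigl((x_1+ix_2)/\varrho\bigr)^\ell$. The orthogonal projection $\Pi$ onto the functions $u(\varrho)S_\ell$ commutes with the truncated evolutions. On these functions $-L+b\cdot\nabla$ acts as
\[u\mapsto-\varrho^{1-n}(\varrho^{n-1}a_1u')'+b_1u'+\ell(\ell+n-2)\varrho^{-2}a_2u .\]
For large $\ell$ put $\eps=\ell^{-2/(\alpha+\gamma)}$. Let $\lambda_\ell$ be the first Dirichlet eigenvalue of this operator on $(1-2\eps,1-\eps)$, and let $u_\ell\ge0$ be the eigenfunction, extended by zero. Conjugation by $\exp\int b_1/(2a_1)$ replaces the drift by the potential $b_1^2/(4a_1)-\frac12\dv b$. The Rayleigh quotient then gives
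\[\lambda_\ell\le C(\eps^{\alpha-2}+\eps^{-\alpha}+\ell^2\eps^\gamma)\le C_1\ell^{2\alpha/(\alpha+\gamma)} .\]

Take $y_0=u_\ell S_\ell$, normalized in $L^2$. Write the solution of the truncated problem as $y^1+y^2$, where $y^1$ has zero control and $y^2$ has zero initial datum. Consider a nodal sector of $S_\ell$ on which $S_\ell>0$. By the maximum principle, $y^1\ge0$ there. A second application, on the part of the sector where $\eps<1-\varrho<2\eps$, gives $y^1\ge e^{-\lambda_\ell t}y_0$. Both functions are radial multiples of $S_\ell$, so
\[\int y^1(T)y_0\ge e^{-\lambda_\ell T}.\]

Choose $\varrho_0<\varrho_1<1$ with $\omega\subset\{\varrho<\varrho_0\}$. Let $\chi(\varrho)$ be smooth, equal to $0$ for $\varrho\le\varrho_0$ and to $1$ for $\varrho\ge\varrho_1$. With $\phi=c_0\ell\chi$ and $w=e^\phi\Pi y^2$, we have
\[\frac12\frac d{dt}\|w\|^2+\int\Bigl(|\nabla w|_A^2-\bigl(|\nabla\phi|_A^2+b\cdot\nabla\phi\bigr)w^2\Bigr)\le C\|w\|^2+\|h1_\omega\|\,\|w\| .\]
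On $\{\varrho_0<\varrho<\varrho_1\}$, the angular part of $\int|\nabla w|_A^2$ is at least $c\ell^2\int w^2$. So the integral above is nonnegative for a small $c_0>0$ independent of $T$ and $\ell$. It follows that
\[\Bigl|\int y^2(T)y_0\Bigr|\le Ce^{-c_0\ell}\|h\|_{L^2}.\]
By Theorem \ref{twp}, both estimates pass to the limit $\eta\to0$. If \eqref{e1} is null controllable, \eqref{bounded} now forces
\[\exp\bigl(-C_1T\ell^{2\alpha/(\alpha+\gamma)}\bigr)\le Ce^{-c_0\ell}\quad\text{for all large }\ell .\]
This is false if $\gamma>\alpha$, and also if $\gamma=\alpha$ and $T<c_0/C_1$. \qed

\subsection{Proof of Theorem \ref{T3}}

We need H\"ormander's approximate solutions \cite[Section 6.1]{Ho}, in the semiclassical form pointed out in \cite{Zw}. We recall the construction because uniformity matters here. As usual, $D=-i\partial$.

\begin{lemma}\label{lH}
Let $\mathcal P=p(\sx,\hbar D)+\hbar p_1(\sx,\hbar D)$ be a second order differential operator on a fixed ball around $0\in\R^n$. Let the coefficients of $p$ and $p_1$ range in a bounded subset of $C^\infty$, and assume that
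\[p(0,0)=0,\qquad \{\re p,\im p\}(0,0)\le-c_0<0 .\]
For $0<\hbar\le1$ there are smooth $\Phi$ and $a$, with $a$ compactly supported in the ball, such that $\Phi(0)=0$, $\Phi'(0)=0$, $a(0)=1$, $\im\Phi\ge c|\sx|^2$ on the support of $a$, and
\[\|\mathcal P(ae^{i\Phi/\hbar})\|_{C^j}\le C_{j,N}\hbar^N\quad\text{for all }j,N .\]
The constants, and the $C^j$ norms of $a$ and $\Phi$, are bounded in terms of $c_0$ and the bounded set.
\end{lemma}

\begin{proof}
Put $p_\xi=\partial_\xi p(0,0)$ and $p_\sx=\partial_\sx p(0,0)$. The hypothesis says that $\im(-p_\sx\cdot\overline{p_\xi})\ge c_0$, and in particular $|p_\xi|\ge c$. By \cite[Section 6.1]{Ho}, whenever $u_1,u_2\in\mathbb C^n$ satisfy $\im(u_2\cdot\overline{u_1})>0$, some symmetric matrix with positive definite imaginary part maps $u_1$ to $u_2$. We let $\Phi''(0)$ be such a matrix for $u_1=p_\xi$ and $u_2=-p_\sx$. A small change of $(u_1,u_2)$ can be compensated by a small symmetric change of the matrix. By compactness, we may therefore take $\Phi''(0)$ bounded, with $\im\Phi''(0)\ge cI$.

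The operator $p_\xi\cdot\partial$ maps the homogeneous polynomials of degree $j$ onto those of degree $j-1$, with a uniformly bounded right inverse. So the equation $p(\sx,\Phi')=0$ can be solved in formal power series, degree by degree. The same applies to the transport equations for $a\sim\sum\hbar^ja_j$, with $a_0(0)=1$ and $a_j(0)=0$ for $j\ge1$, since their principal part is $\partial_\xi p(\sx,\Phi')\cdot\partial a_j$. Each Taylor coefficient is uniformly bounded. Borel's construction, with cut-offs that depend only on these bounds, gives $\Phi(\sx)$ and $a(\sx,\hbar)$ such that $e^{-i\Phi/\hbar}\mathcal P(ae^{i\Phi/\hbar})$ vanishes to infinite order at $(\sx,\hbar)=(0,0)$, uniformly. We cut $a$ off to a small ball and use $|\sx|^{2N}e^{-c|\sx|^2/\hbar}\le C_N\hbar^N$.
\end{proof}

A family of smooth functions depending on $\eps$ is called \emph{moderate} if each of its $C^j$ norms is $O(\eps^{-C_j})$ for some $C_j$. It is \emph{negligible} if each of these norms is $O(\eps^N)$ for all $N$. The bounds must be uniform in any other parameter. We keep $P$, $V=-b$, formula \eqref{conj} and the normal coordinates, but choose a new weight. Everything takes place near a component $\Gamma$ of $\partial\Omega$ on which $\beta=V^r|_{r=0}$ is not constant.

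\medskip
\noindent\emph{Step 1. Scaling and weight.} The critical set of $\beta$ is a proper closed subset of the compact connected manifold $\Gamma$. Hence some smooth function with mean zero for the metric $H_0$ equals $-1$ on that set. Solving Poisson's equation, we obtain $\varphi_0\in C^\infty(\Gamma)$ with
\begin{equation}\label{poisson}
\Delta_{H_0}\varphi_0=-1\quad\text{wherever }\partial_z\beta=0 .
\end{equation}
Let $m=(\alpha-\gamma)/2\ge2$ and
\[\hbar=\eps^{\alpha-m},\qquad R=\eps^{1-m},\qquad r=\eps+\eps^m\rho,\qquad \theta=\frac r\eps=1+\frac\rho R .\]
We work in the layer $|\rho|\le R/2$, with coordinates $\sx=(\rho,z)$. For a large constant $\Lambda$, set
\[\phi=\frac\varphi\hbar+\Lambda^2\eps^{-\alpha}t,\qquad \varphi=\varphi_0(z)+\frac{\rho^2}{2\Lambda}.\]
Let $\tau_0\in\R$. By \eqref{conj}, $\eps^\alpha P_\phi$ acts on functions $e^{i\tau_0t/\eps^\alpha}w(\sx)$ as a differential operator in $\hbar D_\sx$, with principal symbol
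\[p=\mathcal A(\sx,\xi)-\mathcal U(\sx)+i\bigl(\mathcal X(\sx)\cdot\xi+\tau_0\bigr).\]
Here
\begin{align*}
\mathcal A&=\theta^\alpha\xi_\rho^2+\theta^\gamma H_r(\xi_z,\xi_z),\\
\mathcal X\cdot\xi&=\Bigl(V^r+\frac{2\theta^\alpha\rho}\Lambda\Bigr)\xi_\rho+2\theta^\gamma H_r(\partial_z\varphi_0,\xi_z)+\eps^mV^z\cdot\xi_z,\\
\mathcal U&=\Lambda^2+\frac{\theta^\alpha\rho^2}{\Lambda^2}+\frac{V^r\rho}\Lambda+\theta^\gamma H_r(\partial_z\varphi_0,\partial_z\varphi_0)+\eps^mV^z\cdot\partial_z\varphi_0 .
\end{align*}
The remaining terms are $\hbar\,O(1)\cdot\hbar D_\sx+\hbar\,O(1+|\rho|/\Lambda)$, and the derivatives of their coefficients obey the same bounds. For large $\Lambda$, $\sqrt{\mathcal U}$ is comparable to $\Lambda+|\rho|/\Lambda$.

\medskip
\noindent\emph{Step 2. The sign of the bracket.} A derivative in $\rho$ of $\theta$, or of a smooth function of $(r,z)$, is $O(1/R)$, and $1/R\le\eps$. Thus, with constants independent of $\Lambda$,
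\[|\mathcal X^\rho|+|\partial_z\mathcal U|\le C\sqrt{\mathcal U},\qquad |\mathcal X^z|\le C,\qquad |\partial_\rho\mathcal U|\le C\sqrt{\mathcal U}/\Lambda,\]
so that $|\mathcal X\cdot\partial\,\mathcal U|\le C\mathcal U/\Lambda$. Also, $\partial_\rho\mathcal X$ and $\mathcal X^\rho/R$ are $O(\Lambda^{-1}+\eps)$. On the set $\{\mathcal A=\mathcal U\}$ we obtain
\[\{\re p,\im p\}=\{\mathcal A,\mathcal X\cdot\xi\}+\mathcal X\cdot\partial\,\mathcal U=\mathcal Q_{\theta,z}(\xi)+O(\Lambda^{-1}+\eps)\,\mathcal U,\]
where
\[\mathcal Q_{\theta,z}(\xi)=2\theta^\gamma\xi_\rho H_0(\xi_z,\partial_z\beta)+4\theta^{2\gamma}\operatorname{Hess}_{H_0}\varphi_0(\xi_z^\sharp,\xi_z^\sharp)\]
and $\xi_z^\sharp$ is the vector dual to $\xi_z$.

This quadratic form takes a negative value for every $(\theta,z)\in[\frac12,\frac32]\times\Gamma$. Where $\partial_z\beta\ne0$, this is because it is a nonconstant affine function of $\xi_\rho$ when $\xi_z=\partial_z\beta$. Where $\partial_z\beta=0$, it follows from \eqref{poisson}. By compactness, there is $c_0>0$ such that $\mathcal Q_{\theta,z}\le-2c_0\mathcal A$ on a cone of fixed aperture.

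We now fix $\Lambda$ large, independently of $T$; from here on constants may depend on it. Let $\eps$ be small, let $\sx_0=(\rho_0,z_0)$ be any point of the layer, and put $\varkappa=\mathcal U(\sx_0)^{1/2}$. Then there are covectors $\xi^1,\dots,\xi^n$ with
\begin{equation}\label{dirs}
\mathcal A(\sx_0,\xi^j)=\varkappa^2,\qquad \{\re p,\im p\}(\sx_0,\xi^j)\le-c_0\varkappa^2,\qquad |\det(\xi^1,\dots,\xi^n)|\ge c\varkappa^n .
\end{equation}
Note that $1\le\varkappa\le CR$.

\medskip
\noindent\emph{Step 3. Approximate solutions.} Let $\xi$ be one of these covectors, and take $\tau_0=-\mathcal X(\sx_0)\cdot\xi$, so that $p(\sx_0,\xi)=0$. Let $r_0$ be the value of $r$ at $\sx_0$. On a ball of fixed radius around $z_0$, choose a real $\Psi_1$ with
\[\Psi_1(z_0)=0,\qquad \partial_z\Psi_1(z_0)=\xi_z,\qquad H_{r_0}(\partial_z\Psi_1,\partial_z\Psi_1)\ \text{constant},\]
and with $\Psi_1/\varkappa$ bounded in $C^\infty$. Up to an additive constant, a multiple of the $H_{r_0}$-distance to a suitable point, at a small fixed distance from $z_0$, has these properties. Put $\Psi=\xi_\rho(\rho-\rho_0)+\Psi_1(z)$. On a ball of fixed radius around $\sx_0$ we have, in every $C^j$ norm,
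\[\mathcal A(\sx,\Psi')-\varkappa^2=O(\varkappa^2/R),\qquad \mathcal U-\varkappa^2=O(\varkappa),\qquad \mathcal X\cdot\Psi'+\tau_0=O(\varkappa).\]
The first expression vanishes identically on $\{\rho=\rho_0\}$, which gives its bound. For the third, we use that $\partial_\rho\Psi$ is constant, while $\mathcal X^z$ and the derivatives of $\mathcal X^\rho$ are bounded.

Since $\varkappa\le CR$, it follows that the operator
\[\mathcal P=\varkappa^{-1}e^{-i\Psi/\hbar}e^{-i\tau_0t/\eps^\alpha}\,\eps^\alpha P_\phi\,e^{i\tau_0t/\eps^\alpha}e^{i\Psi/\hbar},\]
acting on functions of $\sx$, has the form required in Lemma \ref{lH}, with coefficients in a bounded subset of $C^\infty$. Its principal symbol is $\varkappa^{-1}p(\sx,\Psi'(\sx)+\cdot)$. Translation by $\Psi'$ preserves Poisson brackets, so \eqref{dirs} gives the remaining hypothesis at $\sx_0$. The lemma yields a moderate function
\[W=a\,e^{i(\Psi+\Phi)/\hbar}e^{i\tau_0t/\eps^\alpha}\]
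such that $P_\phi W$ is negligible. Both properties hold equally in the variables $(x,t)$.

At $\sx_0$ we have $(W,\partial_\sx W)=e^{i\tau_0t/\eps^\alpha}(1,i\xi/\hbar+O(1))$. So at each time two real combinations of $\re W$ and $\im W$, with bounded coefficients, have the first order jets $(1,O(1))$ and $(0,\xi/\hbar+O(1))$. By \eqref{dirs}, the jets obtained from $\xi^1,\dots,\xi^n$ span $\R^{n+1}$, with a uniform lower bound. As the functions are moderate, this persists within distance $\eps^C$ of $\sx_0$.

Let $\sx_0$ run through an $\eps^C$-net of the layer, and put
\[\mathcal D=\{|r-\eps|<\eps/2\}\times(-1,T+1),\qquad \mathcal D'=\{|r-\eps|\le\eps/3\}\times[0,T].\]
We obtain at most $\eps^{-C}$ real moderate functions $w_l$, with $P_\phi w_l$ negligible, such that
\begin{equation}\label{span}
\sum_l(w_l,\nabla w_l)\otimes(w_l,\nabla w_l)\ge\eps^CI_{n+1}\quad\text{in }\mathcal D .
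\end{equation}

\medskip
\noindent\emph{Step 4. A combination with nondegenerate zeros.} Let $w=\sum_l\mathsf g_lw_l$, where the $\mathsf g_l$ are independent standard Gaussian variables. Consider the map $F=(w,\nabla w)$ from $\mathcal D\subset\R^{n+1}$ to $\R^{n+1}$. By \eqref{span}, at each point the probability that $|F|\le\vartheta$ is at most $\eps^{-C}\vartheta^{n+1}$. We apply Markov's inequality to the measure of $\{|F|\le\vartheta\}$ and to $\sum\mathsf g_l^2$. This gives $M=\eps^{-C}\ge\eps^{-1}$ such that, for any given $\vartheta>0$, some choice of the $\mathsf g_l$ satisfies
\begin{equation}\label{random}
\sum_l\mathsf g_l^2\le M,\qquad \|F\|_{C^2(\mathcal D)}\le M,\qquad \bigl|\{|F|\le\vartheta\}\bigr|\le M\vartheta^{n+1}.
\end{equation}
Fix such a choice for $\vartheta=M^{-2n-4}$. Then $w$ is moderate and $P_\phi w$ is negligible.

Let $\mathcal D''$ be the $\eps/12$-neighborhood of $\mathcal D'$. We claim that
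\begin{equation}\label{trans}
Z\in\mathcal D'',\quad |F(Z)|\le\vartheta/2\quad\Longrightarrow\quad|F'(Z)e|\ge\sqrt\vartheta\ \text{ for every unit vector }e .
\end{equation}
Suppose that this fails for some $Z$ and $e$. Consider the cylinder centered at $Z$ with axis $e$, length $c\sqrt{\vartheta/M}$ and radius $c\vartheta/M$. By Taylor's formula, $|F|\le\vartheta$ on it. Its volume is $c'(\vartheta/M)^{n+1/2}=c'M^{3/2}\vartheta^{n+1}$, which contradicts \eqref{random} for small $\eps$.

Put $r_*=\sqrt\vartheta/(2M)$. Within distance $r_*$ of a point $Z$ as in \eqref{trans}, we have $|F'-F'(Z)|\le\sqrt\vartheta/2$, so $F$ is injective there. If $|F(Z)|\le\sqrt\vartheta\,r_*/2$, the contraction principle gives a zero of $F$ within distance $2|F(Z)|/\sqrt\vartheta$ of $Z$. Hence the zeros $Z_i=(x_i,t_i)$ of $F$ in $\mathcal D''$ are $r_*$-separated, and
\begin{equation}\label{lower}
|F(Z)|\ge\tfrac12\sqrt\vartheta\,\min\bigl\{r_*,\dist(Z,\{Z_i\})\bigr\},\qquad Z\in\mathcal D' .
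\end{equation}

\medskip
\noindent\emph{Step 5. An exact solution.} Let $B_i$ be the disjoint balls with center $Z_i$ and radius $r_*/3$. Let $\chi_i$ be moderate cut-off functions supported in $B_i$ and equal to $1$ on the ball of half the radius. Define
\[\tilde w=w-\sum_i(P_\phi w)(Z_i)\,(t-t_i)\chi_i,\qquad \widetilde F=(\tilde w,\nabla\tilde w),\qquad \mathcal N=P_\phi\tilde w .\]
The functions $\mathcal N$ and $\widetilde F-F$ are negligible, and both vanish at every $Z_i$. In particular $\widetilde F$ satisfies \eqref{lower} with $\frac14$ in place of $\frac12$.

On $B_i$ write $\widetilde F(Z)=J_i(Z)(Z-Z_i)$ and $\mathcal N(Z)=N_i(Z)(Z-Z_i)$, where the matrix $J_i$ and the row $N_i$ are the averages of $\widetilde F'$ and $\mathcal N'$ over the segment $[Z_i,Z]$. Since $|J_i-F'(Z_i)|\le\sqrt\vartheta/2$, $J_i$ has a moderate inverse. So $\mathcal N=(N_iJ_i^{-1})\widetilde F$ on $B_i$, with a negligible coefficient. On the part of $\mathcal D'$ where $\sum\chi_i\ne1$, we write
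\[\mathcal N=\bigl(\mathcal N\widetilde F/|\widetilde F|^2\bigr)\cdot\widetilde F,\]
and this coefficient is negligible by \eqref{lower}. Gluing with the $\chi_i$, we find that $P_\phi\tilde w$ is, in $\mathcal D'$, a combination of $\tilde w$ and $\nabla\tilde w$ with real negligible coefficients. As $\nabla\phi$ is moderate, $u=e^{-\phi}\tilde w$ satisfies
\begin{equation}\label{exact}
Pu=-g_\eps u+\dv(G_\eps u)\quad\text{in }\{|r-\eps|<\eps/4\}\times(0,T),
\end{equation}
with $g_\eps$ and $G_\eps$ real and negligible. After multiplication by a cut-off function of $r/\eps$, they are supported in $\{|r-\eps|<\eps/3\}$.

The connected set $\{r=\eps\}\times\{T\}$ is not covered by the balls $B_i$. So $|\widetilde F|\ge\eps^C$ at one of its points. Since $\tilde w$ is moderate, Taylor's formula gives
\begin{equation}\label{mass}
\|\tilde w(T)\|_{L^2(\{|\rho|\le1\})}\ge\eps^C .
\end{equation}

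\medskip
\noindent\emph{Step 6. Conclusion.} Let $\eps$ run through $2^{-j}$, $j\ge j_0$. The layers $\{|r-\eps|<\eps/3\}$ are disjoint. Define
\[g(x,t)=\sum_\eps g_\eps(x,T-t),\qquad G(x,t)=\sum_\eps G_\eps(x,T-t).\]
These functions belong to $C^\infty(\overline Q)$, vanish to infinite order on the lateral boundary, and tend to $0$ in $C^\infty(\overline Q)$ as $j_0\to\infty$.

For one such $\eps$ let $v=\chi(r/\eps)u$, where $\chi$ is supported in $(\frac34,\frac54)$ and equals $1$ on $[\frac45,\frac65]$. By \eqref{exact}, the error
\[\mathcal S=Pv+g_\eps v-\dv(G_\eps v)\]
is supported in $\{|\rho|\ge R/5\}$. There $\hbar\phi\ge R^2/(50\Lambda)-C$. Moreover, $R^2/\hbar=\eps^{2-m-\alpha}$ and $1/\hbar=o(\eps^{-\alpha})$. Together with \eqref{mass}, this gives, for small $\eps$,
\[\|\mathcal S\|_{L^2(Q)}\le\exp\Bigl(-\frac{\eps^{2-m-\alpha}}{60\Lambda}\Bigr),\qquad \|v(T)\|\ge\exp\bigl(-(\Lambda^2T+o(1))\eps^{-\alpha}\bigr).\]

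Suppose that the equation of Theorem \ref{T3} is null controllable from some $\omega\Subset\Omega$. For small $\eps$, $v$ vanishes on $\omega$. Take $y_0=v(T)$ and a null control satisfying \eqref{bounded}. We test the equation with $v(x,T-t)$, which is smooth and compactly supported in $x$, and obtain
\[\|v(T)\|^2=\iint_Qy(x,t)\,\mathcal S(x,T-t)\,dx\,dt\le C\|v(T)\|\,\|\mathcal S\|_{L^2(Q)} .\]
As $\eps\to0$ this is impossible if $m>2$, and also if $m=2$ and $T<1/(60\Lambda^3)$. \qed

\begin{thebibliography}{99}

\bibitem{ACF} F. Alabau-Boussouira, P. Cannarsa and G. Fragnelli, \emph{Carleman estimates for degenerate parabolic operators with applications to null controllability}, J. Evol. Equ. 6 (2006).

\bibitem{AB} S. Alinhac and M. S. Baouendi, \emph{A nonuniqueness result for operators of principal type}, Math. Z. 220 (1995).

\bibitem{ADV} B. S. V. Ara\'ujo, R. Demarque and L. Viana, \emph{Carleman inequality for a class of super strong degenerate parabolic operators and applications}, arXiv:2204.09743.

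\bibitem{BCG} K. Beauchard, P. Cannarsa and R. Guglielmi, \emph{Null controllability of Grushin-type operators in dimension two}, J. Eur. Math. Soc. 16 (2014).

\bibitem{CFR} P. Cannarsa, G. Fragnelli and D. Rocchetti, \emph{Null controllability of degenerate parabolic operators with drift}, Netw. Heterog. Media 2 (2007).

\bibitem{CMV1} P. Cannarsa, P. Martinez and J. Vancostenoble, \emph{Carleman estimates for a class of degenerate parabolic operators}, SIAM J. Control Optim. 47 (2008).

\bibitem{CMV2} P. Cannarsa, P. Martinez and J. Vancostenoble, \emph{Global Carleman estimates for degenerate parabolic operators with applications}, Mem. Amer. Math. Soc. 239 (2016), no. 1133.

\bibitem{CG} J.-M. Coron and S. Guerrero, \emph{Singular optimal control: a linear 1-D parabolic-hyperbolic example}, Asymptot. Anal. 44 (2005).

\bibitem{DZZ} T. Duyckaerts, X. Zhang and E. Zuazua, \emph{On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 25 (2008).

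\bibitem{FT} J. C. Flores and L. de Teresa, \emph{Null controllability of one dimensional degenerate parabolic equations with first order terms}, arXiv:1907.03321.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GL} S. Guerrero and G. Lebeau, \emph{Singular optimal control for a transport-diffusion equation}, Comm. Partial Differential Equations 32 (2007).

\bibitem{Ho} L. H\"ormander, \emph{Linear Partial Differential Operators}, Springer, 1963.

\bibitem{IY} O. Yu. Imanuvilov and M. Yamamoto, \emph{Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations}, Publ. Res. Inst. Math. Sci. 39 (2003).

\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995).

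\bibitem{LW} Y. Liu and W. Wu, \emph{Sharp spectral inequalities on measurable sets for boundary-degenerate elliptic operators and their applications}, arXiv:2612.46579.

\bibitem{Me} V. Z. Meshkov, \emph{On the possible rate of decay at infinity of solutions of second order partial differential equations}, Math. USSR Sb. 72 (1992).

\bibitem{Mi} L. Miller, \emph{A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups}, Discrete Contin. Dyn. Syst. Ser. B 14 (2010).

\bibitem{NS} F. Nazarov and M. Sodin, \emph{Asymptotic laws for the spatial distribution and the number of connected components of zero sets of Gaussian random functions}, J. Math. Phys. Anal. Geom. 12 (2016).

\bibitem{OR} O. A. Oleinik and E. V. Radkevich, \emph{Second Order Equations with Nonnegative Characteristic Form}, Plenum Press, 1973.

\bibitem{WD} C. Wang and R. Du, \emph{Carleman estimates and null controllability for a class of degenerate parabolic equations with convection terms}, SIAM J. Control Optim. 52 (2014).

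\bibitem{YGSZ} D.-H. Yang, M. Gu, G. Shokor and Y. Zhou, \emph{Null controllability and lack of controllability for a two-dimensional completely degenerate parabolic equation}, arXiv:2612.09809.

\bibitem{Zw} M. Zworski, \emph{A remark on a paper of E. B. Davies}, Proc. Amer. Math. Soc. 129 (2001).

\end{thebibliography}

\end{document}
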